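\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{On the Linear Convergence of Stochastic Gradient Descent\\ with Momentum: A Proof by Removing the Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi~\cite{Shi21} proved by hypocoercivity that the continuous surrogate of \textit{stochastic gradient descent with momentum} converges linearly for nonconvex objectives satisfying the Villani conditions. We give a short, self-contained proof of this theorem, for every learning rate and every momentum coefficient. Removing the friction by Girsanov's theorem writes the semigroup as an average of weighted volume-preserving maps. One integration by parts in time shows that the weight is small on every path that leaves a large ball. Hence the semigroup is compact, and linear convergence follows. The proof uses no Poincar\'e inequality, modified norm, Lyapunov drift inequality, or regularity theory. It also shows that the Kramers operator has compact resolvent and that every rate below its spectral gap is admissible.

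\medskip
\noindent\textbf{Keywords:} nonconvex optimization, SGD with momentum, Kramers operator, Feynman--Kac formula, compact semigroup
\end{abstract}

\section{Introduction}

A standard way to minimize a nonconvex function $f$ on $\R^d$ from noisy gradients is SGD \textit{with momentum},
\[
x_{k+1}=x_k-s\nabla f(x_k)+s\xi_k+\alpha(x_k-x_{k-1}).
\]
Here $\xi_k$ is the noise, $s>0$ is the learning rate, and $\alpha\in(0,1)$ is the momentum coefficient. The training error typically falls to a plateau whose height depends on both hyperparameters. Theorem~1 of~\cite{Shi21} accounts for this in continuous time: the expected excess risk approaches its stationary value exponentially fast, which in optimization is called linear convergence. The difficulty is that the noise acts only on the velocity, while the risk depends on the position. This paper answers the following question.

\begin{center}
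\fbox{\parbox{0.85\linewidth}{\centering\textbf{Can linear convergence be read off the trajectories, without any estimate on the kinetic Fokker--Planck equation?}}}
\end{center}

\subsection{Continuous-time approximation}

The surrogate studied in~\cite{Shi21}, following the treatment of plain SGD in~\cite{SSJ20}, is the \textit{hyperparameter-dependent} (hp-dependent) SDE
\begin{equation}\label{eq:sde}
\dd X_t=V_t\,\dd t,\qquad \dd V_t=-\big(\nabla f(X_t)+\gamma V_t\big)\,\dd t+\sigma\,\dd W_t,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$, independent of the initial state. The friction $\gamma$ (written $2\sqrt{\mu}$ in~\cite{Shi21}), the noise level $\sigma$ and the mixing parameter $\beta$ are
\[
\gamma=\frac{2(1-\alpha)}{(1+\alpha)\sqrt s},\qquad \sigma=s^{1/4},\qquad \beta=\frac{\sigma^2}{\gamma}=\frac{s(1+\alpha)}{2(1-\alpha)}.
\]

\subsection{An intuitive analysis}

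A Schr\"odinger operator whose potential tends to infinity generates a compact semigroup. The Feynman--Kac formula shows why: Brownian motion preserves Lebesgue measure, and paths that stay far from the origin carry little weight.

Equation~\eqref{eq:sde} has a similar description. Without friction, the dynamics preserves Lebesgue measure on phase space. Up to a conjugation and a constant factor, restoring the friction gives each path the weight
\[
\exp\Big(-\frac{\gamma}{2\beta}\int_0^t|V_r|^2\,\dd r\Big).
\]
The potential $|v|^2$ does not grow with $x$, so this weight appears to ignore the position. Far from the origin, however, the force is strong, and a particle under a strong force cannot remain slow. So the weight is small there too. Lemma~\ref{lem:slow} makes this precise, and it is the only step that uses the Villani conditions.

\subsection{Related work}

The proof in~\cite{Shi21} follows Villani's $H^1$ method~\cite{Vil09}. It combines a Poincar\'e inequality, a relative bound for the Hessian, commutator estimates organized in a $4\times4$ matrix, and a regularization theorem from $L^2$ to $H^1$. The $L^2$ method of~\cite{Her06,DMS15} is shorter. It applies under the Villani conditions~\cite{GS16,CHSG22}, and~\cite{FLL26} gives a concise version for Hessians bounded below. It still needs the Poincar\'e inequality, an $H^2$ estimate for an elliptic problem, bounds on a corrector, and a core for the generator. The space--time method~\cite{AAMN24,CLW23} also rests on a Poincar\'e inequality and elliptic estimates. Unlike ours, these methods give explicit lower bounds on the rate in terms of the Poincar\'e constant.

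The probabilistic route~\cite{Wu01,MSH02,Tal02,HM19} constructs a Lyapunov function, proves a minorization condition, and applies a Harris-type theorem. It is the closest to ours, and we borrow two ideas from it. The Girsanov comparison with the free particle is used by Wu~\cite{Wu01}. The vector field $\nabla f/|\nabla f|^2$ and the condition~\eqref{eq:eta} below come from the Lyapunov function of Herzog and Mattingly~\cite{HM19}. Decay in $L^2$ under that condition is proved in~\cite{CHSG22}.

Compactness of the resolvent has been obtained from global hypoelliptic estimates~\cite{HN05,Li12}; see~\cite{ABL26} for a recent parametrix construction. Compactness of the semigroup is known for the process killed outside a bounded set of positions~\cite{LRR22}. Our plan is modeled on the classical theory of Schr\"odinger semigroups~\cite{Sim82}, and passing from compactness and positivity to a spectral gap is the usual Perron--Frobenius argument. What we add is the pathwise use of the frictionless flow in Lemmas~\ref{lem:fk} and~\ref{lem:slow}, which reduces the behavior at infinity to a fact about an ordinary differential equation. We are not aware of an earlier proof along these lines.

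\subsection{Organization}

Section~\ref{sec:prelim} gives the assumptions and recalls Girsanov's theorem. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the linear convergence, and Section~\ref{sec:rate} identifies the best rate. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and we put $z=(x,v)$ and $Z=(X,V)$. The assumptions are those of~\cite{Shi21}.

\begin{defn}
A function $f\in C^\infty(\R^d)$ is \textit{confining} if $f(x)\to\infty$ as $|x|\to\infty$ and $e^{-cf}$ is integrable for every $c>0$. It satisfies the \textit{Villani conditions} if
\[
\text{(I)}\quad \frac{|\nabla f|^2}{s}-\Delta f\to\infty\ \text{ as }|x|\to\infty,
\qquad\quad
\text{(II)}\quad |\nabla^2f|\le C(1+|\nabla f|)\ \text{ on }\R^d.
\]
\end{defn}

By (II), the expression in (I) is at most $|\nabla f|^2/s+Cd(1+|\nabla f|)$, so $|\nabla f|\to\infty$. Using (II) again, we get
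\begin{equation}\label{eq:eta}
\eta(x):=\frac1{|\nabla f(x)|}+\frac{|\nabla^2f(x)|}{|\nabla f(x)|^2}\longrightarrow0\qquad\text{as }|x|\to\infty,
\end{equation}
where $\eta=+\infty$ at critical points. This is all we need from (I) and (II).

Let $f^\star=\min f$ and $H(z)=f(x)+|v|^2/2$. The Gibbs density, which we identify with its probability measure, is $\pi\propto e^{-2H/\beta}$. We write $\pi(g)=\int g\,\dd\pi$, denote the norm of $L^2(\pi)$ by $\|\cdot\|_\pi$, and let $L^2_0(\pi)$ be the subspace where $\pi(g)=0$. As in~\cite{Shi21}, the initial state has a density $\rho\in L^2(\pi^{-1})$, that is, $\rho/\pi\in L^2(\pi)$.

\paragraph{Three path laws}
Consider the equation $\dd X=V\dd t$, $\dd V=b(Z)\,\dd t+\sigma\,\dd W$ with $Z_0=z$. We denote the law of its solution by
\[
\mathbb P_z\ \text{ if }b=-\nabla f(x)-\gamma v,\qquad
\mathbb Q_z\ \text{ if }b=-\nabla f(x),\qquad
\mathbb G_z\ \text{ if }b=0.
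\]
The semigroup of~\eqref{eq:sde} is $P_tg(z)=\int g(Z_t)\,\dd\mathbb P_z$. Under $\mathbb Q_z$, It\^o's formula gives
\begin{equation}\label{eq:energy}
H(Z_t)=H(z)+\tfrac12\sigma^2td+\sigma\int_0^tV_r\cdot\dd W_r
\end{equation}
up to the explosion time. Under $\mathbb P_z$ there is an additional term $-\gamma\int_0^t|V_r|^2\dd r\le0$. In both cases, optional stopping bounds the probability that $H-f^\star$ reaches $N$ by time $t$ by $(H(z)-f^\star+\sigma^2td/2)/N$. Since $H$ has compact sublevel sets, neither process explodes.

Under $\mathbb G_z$, the vector $Z_t$ is Gaussian with covariance
$\sigma^2\left(\begin{smallmatrix}t^3/3&t^2/2\\ t^2/2&t\end{smallmatrix}\right)\otimes I_d$.
For $t>0$ this matrix is invertible, so the density of $Z_t$ is positive and is bounded uniformly in $z$.

\paragraph{Girsanov's theorem}
Let $b_0,b_1$ be locally Lipschitz drifts for which the equation above does not explode. Then the two path laws on $[0,t]$ are equivalent. The density of the second with respect to the first, evaluated along the solution with drift $b_0$, is
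\begin{equation}\label{eq:girsanov}
\exp\Big(\frac1\sigma\int_0^t(b_1-b_0)(Z_r)\cdot\dd W_r-\frac1{2\sigma^2}\int_0^t|(b_1-b_0)(Z_r)|^2\,\dd r\Big).
\end{equation}
This is the theorem for bounded drifts~\cite[Section~3.5]{KS91}, applied up to the exit time from a ball whose radius then tends to infinity. In particular, $\mathbb P_z$, $\mathbb Q_z$ and $\mathbb G_z$ are equivalent on $[0,t]$.

\section{Main Results}\label{sec:main}

From now on, $f$ is confining and satisfies the Villani conditions, and $s>0$ and $\alpha\in(0,1)$ are arbitrary.

\subsection{Linear convergence}

\begin{mainthm}[{\cite[Theorem~1]{Shi21}}]\label{thm:main}
There is $\lambda=\lambda(s,\alpha;f)>0$ such that, for every initial density $\rho\in L^2(\pi^{-1})$, the solution of~\eqref{eq:sde} satisfies
\begin{equation}\label{eq:main}
\E f(X_t)-f^\star\le\epsilon(s,\alpha)+D(s,\alpha)\,e^{-\lambda t}\qquad\text{for all }t\ge0.
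\end{equation}
The final gap $\epsilon(s,\alpha)=\pi(f)-f^\star\ge0$ is determined by $f$ and $\beta$, and it is strictly increasing in $\beta$. The constant $D(s,\alpha)\ge0$ is determined by $s$, $\alpha$, $f$ and $\rho$.
\end{mainthm}

The theorem follows from two propositions, the first of which implies the second.

\begin{prop}\label{prop:compact}
For every $t>0$, the operator $P_t$ is compact on $L^2(\pi)$.
\end{prop}

\begin{prop}\label{prop:decay}
There are $\lambda>0$ and $M<\infty$, depending only on $s$, $\alpha$ and $f$, such that
\begin{equation}\label{eq:decay}
\|P_tg\|_\pi\le Me^{-\lambda t}\|g\|_\pi\qquad\text{for all }g\in L_0^2(\pi)\text{ and }t\ge0.
\end{equation}
\end{prop}

By duality, \eqref{eq:decay} says that the density $\rho_t$ of $Z_t$ obeys $\|\rho_t/\pi-1\|_\pi\le Me^{-\lambda t}\|\rho/\pi-1\|_\pi$. This is the conclusion of the hypocoercivity argument in~\cite[Section~4.2]{Shi21}.

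\subsection{The rate of linear convergence}

Transfer the semigroup to the unweighted space $L^2(\R^{2d})$ by setting
\[
S_t\psi=\sqrt\pi\,P_t\big(\psi/\sqrt\pi\big),
\]
and let $-\mathcal K$ be its generator. By It\^o's formula, $\mathcal K$ acts on test functions as
\[
\mathcal K=-v\cdot\nabla_x+\nabla f\cdot\nabla_v-\frac{\sigma^2}2\Delta_v+\frac{\gamma}{2\beta}|v|^2-\frac{\gamma d}2 .
\]
Up to the reflection $v\mapsto-v$, this is the Kramers operator of~\cite[Section~5.1]{Shi21}.

\begin{coro}\label{cor:rate}
The operator $\mathcal K$ has compact resolvent. Let $\zeta$ be the infimum of the real parts of its nonzero eigenvalues, with $\inf\varnothing=+\infty$. Then $\zeta>0$. Both~\eqref{eq:main} and~\eqref{eq:decay} hold for every $\lambda\in(0,\zeta)$, with $D$ and $M$ depending also on $\lambda$, and~\eqref{eq:decay} fails for every $\lambda>\zeta$.
\end{coro}

Thus the compactness argument loses nothing in the exponent. The paper~\cite{Shi21} goes on to estimate $\zeta$ for small $s$ by means of~\cite{HHS11}, the size of $\epsilon$ by means of~\cite{SSJ20}, and the discretization error by standard numerical analysis. Those statements are separate from Theorem~\ref{thm:main}, and we neither use nor reprove them.

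\section{Proof of the Linear Convergence}\label{sec:proof}

\subsection{Removing the friction}

Fix $t>0$. Since the noise is additive, the frictionless equation can be solved for each continuous path $w:[0,t]\to\R^d$ with $w_0=0$. In terms of $U=V-\sigma w$, it is the ordinary differential equation
\begin{equation}\label{eq:ode}
\dot X=U+\sigma w,\qquad \dot U=-\nabla f(X).
\end{equation}
Let $\Omega_w$ be the open set of initial points $z$ whose solution exists on $[0,t]$. For $z\in\Omega_w$, define the endpoint and the weight of the path by
\[
\Phi_w(z)=Z_t,\qquad K_w(z)=\exp\Big(\frac{\gamma td}2-\frac\gamma{2\beta}\int_0^t|V_r|^2\,\dd r\Big).
\]
Both are continuous in $(w,z)$ where they are defined. Any product containing $K_w(z)$ is taken to be zero when $z\notin\Omega_w$. For fixed $z$ and $w=W$, the solution exists almost surely and has law $\mathbb Q_z$.

The vector field in~\eqref{eq:ode} is divergence-free in $(X,U)$. By Liouville's theorem, the injective map $\Phi_w$ therefore preserves Lebesgue measure. For any jointly measurable weight $k_w(z)$ that vanishes off $\Omega_w$, Minkowski's inequality then gives
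\begin{equation}\label{eq:norm}
\big\|\E[k_W\cdot(\psi\circ\Phi_W)]\big\|_{L^2(\R^{2d})}\le\E\big[\|k_W\|_{L^\infty}\big]\,\|\psi\|_{L^2(\R^{2d})}.
\end{equation}

\begin{lem}\label{lem:fk}
We have $S_t\psi=\E[K_W\cdot(\psi\circ\Phi_W)]$. Moreover, $\pi$ is invariant under $P_t$.
\end{lem}

\begin{proof}
By~\eqref{eq:girsanov}, \eqref{eq:energy} and $\gamma/\sigma^2=1/\beta$,
\[
\frac{\dd\mathbb P_z}{\dd\mathbb Q_z}
=\exp\Big(-\frac\sigma\beta\int_0^tV_r\cdot\dd W_r-\frac\gamma{2\beta}\int_0^t|V_r|^2\,\dd r\Big)
=e^{(H(z)-H(Z_t))/\beta}K_W(z)
=\sqrt{\frac{\pi(Z_t)}{\pi(z)}}\,K_W(z).
\]
This proves the formula for $\psi\ge0$, and hence for $\psi\in L^2$ by~\eqref{eq:norm}.

The invariance of $\pi$ is classical, and it also follows from the formula by reversing time. Put $\Theta(x,v)=(x,-v)$ and $\hat w_r=w_t-w_{t-r}$. If $Z$ is a frictionless path driven by $w$, then $r\mapsto\Theta Z_{t-r}$ is one driven by $\hat w$, with the same weight. So $y=\Theta\Phi_w(z)$ is a volume-preserving bijection from $\Omega_w$ onto $\Omega_{\hat w}$, with $\Phi_{\hat w}(y)=\Theta z$ and $K_{\hat w}(y)=K_w(z)$. Since $\pi\circ\Theta=\pi$, for $g\ge0$ we obtain
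\[
\pi(P_tg)=\E\!\int\!\sqrt{\pi(z)\pi(\Phi_Wz)}\,K_W(z)\,g(\Phi_Wz)\,\dd z
=\E\!\int\!\sqrt{\pi(\Phi_{\hat W}y)\pi(y)}\,K_{\hat W}(y)\,g(\Theta y)\,\dd y.
\]
As $\hat W$ is a Brownian motion, the right-hand side equals $\int(P_t1)\,(g\circ\Theta)\,\dd\pi=\pi(g)$.
\end{proof}

\subsection{Slow paths are bounded}

The next lemma is deterministic, and it is uniform in the initial point.

\begin{lem}\label{lem:slow}
For every continuous $w$ and every $a>0$, there is $R<\infty$ such that every solution of~\eqref{eq:ode} on $[0,t]$ with $\int_0^t|V_r|^2\dd r\le a^2$ satisfies $\max_{r\le t}|Z_r|\le R$.
\end{lem}

\begin{proof}
For such a solution, the curve $X$ has length at most $a\sqrt t$, and $\|U\|_{L^2(0,t)}\le a':=a+\sigma\|w\|_{L^2(0,t)}$. Choose $\delta>0$ with $\delta a'(t^{3/2}+t^2a)<t^3/6$.

Suppose that $\eta\le\delta$ along the whole curve $X$. There the field $n=\nabla f/|\nabla f|^2$ satisfies $|n|\le\delta$ and $|\nabla n|\le3\delta$, and~\eqref{eq:ode} gives $n(X)\cdot\dot U=-1$. Multiply this identity by $\varphi(r)=r(t-r)$ and integrate by parts. Since $|\dot\varphi|\le t$ and $0\le3\varphi\le t^2$, the Cauchy--Schwarz inequality yields
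\[
\frac{t^3}6=-\int_0^t\varphi\,n(X)\cdot\dot U\,\dd r
=\int_0^tU\cdot\big(\dot\varphi\,n(X)+\varphi\,\nabla n(X)V\big)\,\dd r
\le\delta a'\big(t^{3/2}+t^2a\big).
\]
This contradicts the choice of $\delta$.

Hence $X$ meets the set $\{\eta>\delta\}$, which is bounded by~\eqref{eq:eta}. Since its length is at most $a\sqrt t$, the whole curve lies in a ball that does not depend on the solution. If $F$ is the maximum of $|\nabla f|$ on that ball, then $|\dot U|\le F$. Also $|U_r|\le a'/\sqrt t$ for some $r$. Therefore $|V|\le a'/\sqrt t+Ft+\sigma\max|w|$ on $[0,t]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compact}}

It suffices to treat $S_t$, which is unitarily equivalent to $P_t$. We keep only the paths that stay in the ball $B_R=\{|z|\le R\}$:
\[
K_w^R=K_w\,\mathbf 1\Big\{\max_{r\le t}|Z_r|\le R\Big\},\qquad S_t^R\psi=\E\big[K_W^R\cdot(\psi\circ\Phi_W)\big].
\]

\paragraph{Paths that leave the ball}
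Fix $w$ and $a$. By Lemma~\ref{lem:slow}, for all large $R$ we have $\|K_w-K_w^R\|_{L^\infty}\le e^{\gamma td/2}e^{-\gamma a^2/(2\beta)}$. So this norm tends to zero as $R\to\infty$ for every $w$, and it never exceeds $e^{\gamma td/2}$. By~\eqref{eq:norm} and dominated convergence,
\[
\|S_t-S_t^R\|_{L^2\to L^2}\le\E\|K_W-K_W^R\|_{L^\infty}\longrightarrow0 .
\]

\paragraph{Paths that stay in the ball}
Under $\mathbb G_z$ we have $\sigma\,\dd W=\dd V$, and $r\mapsto\nabla f(X_r)$ is continuously differentiable. Integrating by parts in~\eqref{eq:girsanov} gives
\[
\sigma^2\log\frac{\dd\mathbb Q_z}{\dd\mathbb G_z}
=-\Big[\nabla f(X_r)\cdot V_r\Big]_0^t+\int_0^t\Big(V_r\cdot\nabla^2f(X_r)V_r-\tfrac12|\nabla f(X_r)|^2\Big)\dd r .
\]
The right-hand side is bounded on the set of paths that stay in $B_R$. The weight $K_W$ is bounded, and so is the density of $Z_t$ under $\mathbb G_z$. Hence there is a constant $C_R$ such that, for every $z$ and every Borel set $A$,
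\[
0\le S_t^R\mathbf 1_A(z)\le C_R\,\mathbf 1_{B_R}(z)\operatorname{vol}(A\cap B_R).
\]
By the Radon--Nikodym theorem, $S_t^R$ has a bounded integral kernel supported in $B_R\times B_R$, so it is a Hilbert--Schmidt operator. Thus $S_t$ is a norm limit of compact operators, and it is compact. \qed

\subsection{Proof of Proposition~\ref{prop:decay}}

Since $\pi$ is invariant, every $g\in L^2(\pi)$ satisfies
\[
\|g\|_\pi^2-\|P_tg\|_\pi^2=\int\big(P_t(g^2)-(P_tg)^2\big)\,\dd\pi=\int\Var_{\mathbb P_z}\!\big(g(Z_t)\big)\,\pi(\dd z).
\]
In particular, $P_t$ is a contraction of $L^2_0(\pi)$. The law of $Z_1$ under $\mathbb P_z$ is equivalent to its law under $\mathbb G_z$, and hence to Lebesgue measure. So for $t=1$ the variance is positive unless $g$ is almost everywhere constant. It follows that $\|P_1g\|_\pi<\|g\|_\pi$ for every nonzero $g\in L_0^2(\pi)$.

A compact operator on a Hilbert space attains its norm. The norm of $P_1$ on $L_0^2(\pi)$ is therefore at most $e^{-\lambda}$ for some $\lambda>0$. By the semigroup property, the norm of $P_t$ on $L^2_0(\pi)$ is at most $e^{-\lambda\lfloor t\rfloor}$. This gives~\eqref{eq:decay} with $M=e^\lambda$. \qed

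\subsection{Proof of Theorem~\ref{thm:main}}

Since $f$ is bounded below, $f^2e^{-2f/\beta}$ is at most a constant times the integrable function $e^{-f/\beta}$. Hence $g=f-\pi(f)$ belongs to $L_0^2(\pi)$. Using $\pi(P_tg)=0$ and~\eqref{eq:decay}, we get
\[
|\E f(X_t)-\pi(f)|=\Big|\int P_tg\,\Big(\frac\rho\pi-1\Big)\dd\pi\Big|
\le M\sqrt{\Var_\pi f}\;\Big\|\frac\rho\pi-1\Big\|_\pi\,e^{-\lambda t}.
\]
This is~\cite[Proposition~3.1]{Shi21}, and it gives~\eqref{eq:main} with $D=M\sqrt{\Var_\pi f}\,\|\rho/\pi-1\|_\pi$. Finally, integrating out $v$ and differentiating in $\beta$ gives
\[
\epsilon=\frac{\int(f-f^\star)e^{-2f/\beta}\,\dd x}{\int e^{-2f/\beta}\,\dd x}\ge0,
\qquad
\frac{\dd\epsilon}{\dd\beta}=\frac2{\beta^2}\Var_\pi f>0 .
\]
The confining condition justifies differentiation under the integral sign, and the variance is positive because $f$ is continuous and not constant. \qed

\section{The Exponential Decay Constant}\label{sec:rate}

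Here we use one textbook fact~\cite[Sections~II.4 and~IV.3]{EN00}. If a strongly continuous semigroup $(T_t)$ is compact for all $t>0$, then its generator has compact resolvent, and $\lim_{t\to\infty}t^{-1}\log\|T_t\|$ is the supremum of the real parts of the eigenvalues of the generator.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For bounded continuous $g$, dominated convergence gives $P_tg\to g$ in $L^2(\pi)$ as $t\to0$. Such functions are dense and $P_t$ is a contraction, so the semigroup is strongly continuous. By Proposition~\ref{prop:compact}, $\mathcal K$ has compact resolvent.

The semigroup $P_t$ fixes the constants and, by Proposition~\ref{prop:decay}, decays exponentially on their orthogonal complement $L_0^2(\pi)$. So the nonzero eigenvalues of its generator are exactly the eigenvalues on $L^2_0(\pi)$. Applying the fact above to this subspace gives
\[
\zeta=-\lim_{t\to\infty}t^{-1}\log\|P_t\|_{L_0^2(\pi)\to L_0^2(\pi)}>0 .
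\]
Hence~\eqref{eq:decay} holds for $\lambda<\zeta$ and fails for $\lambda>\zeta$. The proof of Theorem~\ref{thm:main} derives~\eqref{eq:main} from~\eqref{eq:decay} with the same $\lambda$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The hp-dependent SDE converges linearly because friction penalizes fast paths, and slow paths are confined to a bounded region. Beyond confinement, the proof needs only~\eqref{eq:eta}, so it also covers objectives such as $f(x)=e^{|x|^2}$, which violate the Villani condition~(II). It gives no explicit lower bound on $\zeta$. A natural next question is whether the formula of Lemma~\ref{lem:fk} also leads to a short derivation of the asymptotics of $\zeta$ for small learning rates.

{\small
\begin{thebibliography}{AAMN24}

\bibitem[AAMN24]{AAMN24} D.~Albritton, S.~Armstrong, J.-C.~Mourrat, and M.~Novack. Variational methods for the kinetic Fokker--Planck equation. \emph{Anal. PDE}, 17, 2024.

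\bibitem[ABL26]{ABL26} P.~Alphonse, J.-M.~Bouclet, and M.~L\'eautaud. Short-time parametrix for the Fokker--Planck semigroup and applications. arXiv:2607.13814, 2026.

\bibitem[CHSG22]{CHSG22} E.~Camrud, D.~P.~Herzog, G.~Stoltz, and M.~Gordina. Weighted $L^2$-contractivity of Langevin dynamics with singular potentials. \emph{Nonlinearity}, 35, 2022.

\bibitem[CLW23]{CLW23} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.

\bibitem[DMS15]{DMS15} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem[EN00]{EN00} K.-J.~Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem[FLL26]{FLL26} Z.~Fan, B.~Li, and J.~Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. arXiv:2604.10068, 2026.

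\bibitem[GS16]{GS16} M.~Grothaus and P.~Stilgenbauer. Hilbert space hypocoercivity for the Langevin dynamics revisited. \emph{Methods Funct. Anal. Topology}, 22, 2016.

\bibitem[H\'er06]{Her06} F.~H\'erau. Hypocoercivity and exponential time decay for the linear inhomogeneous relaxation Boltzmann equation. \emph{Asymptot. Anal.}, 46, 2006.

\bibitem[HHS11]{HHS11} F.~H\'erau, M.~Hitrik, and J.~Sj\"ostrand. Tunnel effect and symmetries for Kramers--Fokker--Planck type operators. \emph{J. Inst. Math. Jussieu}, 10, 2011.

\bibitem[HM19]{HM19} D.~P.~Herzog and J.~C.~Mattingly. Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials. \emph{Comm. Pure Appl. Math.}, 72, 2019.

\bibitem[HN05]{HN05} B.~Helffer and F.~Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Lecture Notes in Math. 1862, Springer, 2005.

\bibitem[KS91]{KS91} I.~Karatzas and S.~E.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

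\bibitem[Li12]{Li12} W.-X.~Li. Global hypoellipticity and compactness of resolvent for Fokker--Planck operator. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 11, 2012.

\bibitem[LRR22]{LRR22} T.~Leli\`evre, M.~Ramil, and J.~Reygner. Quasi-stationary distribution for the Langevin process in cylindrical domains, part~I. \emph{Stochastic Process. Appl.}, 144, 2022.

\bibitem[MSH02]{MSH02} J.~C.~Mattingly, A.~M.~Stuart, and D.~J.~Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.}, 101, 2002.

\bibitem[Shi21]{Shi21} B.~Shi. On the hyperparameters in stochastic gradient descent with momentum. arXiv:2108.03947, 2021.

\bibitem[Sim82]{Sim82} B.~Simon. Schr\"odinger semigroups. \emph{Bull. Amer. Math. Soc.}, 7, 1982.

\bibitem[SSJ20]{SSJ20} B.~Shi, W.~J.~Su, and M.~I.~Jordan. On learning rates and Schr\"odinger operators. arXiv:2004.06977, 2020.

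\bibitem[Tal02]{Tal02} D.~Talay. Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme. \emph{Markov Process. Related Fields}, 8, 2002.

\bibitem[Vil09]{Vil09} C.~Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202, 2009.

\bibitem[Wu01]{Wu01} L.~Wu. Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. \emph{Stochastic Process. Appl.}, 91, 2001.

\end{thebibliography}
}

\end{document}
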